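# Convolutional Arithmetic Circuits as the Weakest Universal Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized tensor decompositions describe a convolutional network through a single binary operator that combines its activation and pooling. Cohen and Shashua used them to compare convolutional rectifier networks with convolutional arithmetic circuits. They found that only the circuits have complete depth efficiency, and suggested that these may yield a provably superior architecture.

We compare arithmetic circuits with every symmetric, locally Lipschitz operator and reach the opposite conclusion. Whenever an operator makes the deep network universal, that network approximates every arithmetic circuit to exponentially small error, with the same depth and pooling and with polynomially many channels. Unless the operator is multiplication up to an affine change, the reverse simulation can require $\exp(N^{\kappa+o(1)})$ channels. Here $N$ is the number of patches, $\kappa=\log D/\log 2D$, and $D$ is the degree of the operator in each argument. This exponent is exact, and it equals $1$ for rectifier networks. We also determine the role of the pooling window. If a constant number of convolutional layers may be added before the last pooling, then rectifier networks simulate arithmetic circuits at polynomial cost if and only if the windows have size $O(\log N)$.

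## 1 Introduction

A convolutional network (*ConvNet*) alternates linear maps with activation and pooling. Two choices of the latter pair have received particular attention in the theory of expressive power. ReLU activation with max pooling gives *convolutional rectifier networks*. Linear activation with product pooling gives *convolutional arithmetic circuits*, which correspond to hierarchical tensor decompositions [5].

Cohen and Shashua [6] placed both models in one framework. They showed that both are universal, and that both realize functions which require exponential size from shallow networks. For arithmetic circuits this happens at almost every weight setting, whereas for rectifier networks it fails on a set of positive measure. They read this as an expressive advantage of arithmetic circuits, and conjectured that it could lead to an architecture provably superior to rectifier networks.

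That evidence compares each deep model with shallow ones. It does not tell us whether one deep model can do efficiently what the other does. Nor does it tell us how the many other choices of activation and pooling compare with multiplication.

In this paper we answer both questions. Write $g(a,b)$ for the result of activating and pooling two numbers, and assume only that $g$ is symmetric and locally Lipschitz. Exactly one of three cases occurs.

1. $g(a,b)=\psi(a)+\psi(b)$ for some $\psi$, and the deep network is not universal.
2. $g$ is multiplication up to an affine change, and the network is equivalent to an arithmetic circuit.
3. The network simulates all arithmetic circuits at polynomial cost, while arithmetic circuits need $2^{\Omega(\sqrt N)}$ channels or more to approximate some of its functions.

Thus ***convolutional arithmetic circuits are the unique least expressive universal networks of this form***. In the third case we find the exact exponent of the gap. For every non-polynomial operator in this case, the rectifier included, the gap is $2^{\Omega(N)}$. The formal claims of [6] are unaffected, but the ranking drawn from them is reversed.

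Product pooling retains an advantage in two situations: when real weights must be matched to unlimited precision, and when pooling windows are much larger than $\log N$. We analyze both.

Sec. 2 discusses earlier work. Sec. 3 introduces the invariants by which we classify operators, and sec. 4 defines the networks. The results are stated and proved in sec. 5, with one lemma deferred to app. A. Sec. 6 discusses their scope.

## 2 Related Work

The connection between ConvNets and tensor decompositions was established in [5] and extended to rectifier networks in [6]. The survey [4] repeats the conclusion that rectifier networks are inferior in terms of depth efficiency. Khrulkov, Hrinchuk and Oseledets [10] proved analogues of the results of [6] for recurrent networks. Sharir and Shashua [14] showed that overlapping convolutions make arithmetic circuits exponentially more expressive.

The closest work is that of Sharir, Shashua and Carleo [15], who showed that neural networks can simulate efficiently contractible tensor networks. They convert an arithmetic circuit with $m$ edges and depth $l$ into a softplus network that approximates the logarithm of its output, with $O(m+c)$ edges and depth $O(l\log m+c)$. The term $c$ grows roughly as $\epsilon^{-1/2}$ for error $\epsilon$, and also depends on the magnitudes of weights and outputs. Their reverse separation uses overlapping convolutions. Yarotsky's multiplication network [19] likewise gains accuracy by adding depth.

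These constructions change the architecture, so they do not decide the comparison made in [6]. There, a rectifier network has one non-linear layer for each layer of products, and nothing follows the last pooling but a linear map. Our simulation works under these constraints, for every universal operator, at cost polynomial in $\log(1/\epsilon)$. Its dependence on the size of the circuit is polynomial, whereas that of [15] is linear.

We use several known ideas:

- the smoothing argument of Leshno et al. [12];
- redundant number systems [1] and multiplication by interpolation [17];
- the orthonormal form of hierarchical tensors [8];
- dimension over the rationals as a complexity measure [16];
- the relation between quadratic forms on graphs and tree tensor networks [18];
- rank bounds obtained by counting monomials, as in [13];
- random restrictions for parity, as in [11].

The contribution is the classification, together with the two simulations (claims 2 and 8) and the matching bounds.

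## 3 Activation-Pooling Operators

An activation $\sigma$ and a pooling function $P$ define $g(a,b)=P(\sigma(a),\sigma(b))$. We use the word *operator* for any symmetric, locally Lipschitz function $g:\mathbb R^2\to\mathbb R$. Unlike [6], we do not require associativity.

The *profile* of $g$ is
$$I(g)=\{(i,j)\in\mathbb Z_{\ge0}^2:\ \partial_a^i\partial_b^j g\neq0\},$$
with derivatives taken in the sense of distributions. It is symmetric and closed under decreasing either coordinate. By smoothing, $(i,j)\notin I(g)$ exactly when all finite differences of $g$ of order $i$ in $a$ and order $j$ in $b$ vanish.

We call $g$ *additive* if $(1,1)\notin I(g)$, which means that $g(a,b)=\psi(a)+\psi(b)$. We call it *full* if $I(g)=\mathbb Z_{\ge0}^2$. Its *degree* is $D=\sup\{i:(i,0)\in I(g)\}$. If $D$ is finite, then $g$ is a polynomial of degree $D$ in each argument. For non-additive $g$ we set
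$$\kappa=\frac{\log D}{\log 2D},$$
with $\kappa=1$ when $D=\infty$. Logarithms are in base 2.

| Activation | Pooling | $g(a,b)$ | Type | $\kappa$ |
|---|---|---|---|---|
| any | average | $(\sigma(a)+\sigma(b))/2$ | additive | – |
| linear | product | $ab$ | $D=1$ | $0$ |
| square | product | $a^2b^2$ | $D=2$ | $1/2$ |
| ReLU | max | $\max\{a,b,0\}$ | full | $1$ |

The last operator is full because on the positive quadrant it equals $b+\max\{a-b,0\}$, and no derivative $\partial_a^n\partial_b^n$ of this function vanishes.

An associative polynomial operator has $D\le1$. Indeed, the degree in $a$ of $g(g(a,b),c)$ is $D^2$, while that of $g(a,g(b,c))$ is at most $D$. Non-additive associative operators therefore have $\kappa\in\{0,1\}$.

## 4 Networks and Their Grid Tensors

We study the deep ConvNet of [6] with unshared weights. Its input consists of $N=2^L$ patches. A representation layer applies $M\ge2$ functions to each patch. It is followed by $L$ hidden layers, each made of a $1\times1$ convolution, activation, and pooling over windows of size 2. The output layer is linear.

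As in [6], we evaluate the network on inputs whose patches are drawn from $M$ fixed templates. The result is its *grid tensor*, a function $\mathcal A:[M]^N\to\mathbb R$. We adopt the non-degeneracy assumption of [6], by which the matrix $F$ holding the values of the representation functions on the templates can be chosen invertible. The grid tensor is given by
$$\phi^{0,j,\gamma}=F\mathbf a^{0,j,\gamma},\qquad
\phi^{l,j,\gamma}=\sum_{\alpha=1}^{r}a^{l,j,\gamma}_\alpha\,
g\big(\phi^{l-1,2j-1,\alpha},\phi^{l-1,2j,\alpha}\big),\qquad
\mathcal A=\phi^{L,1,1}.\tag{1}$$
The number of channels $r$ is the *width*. The *parameters* are the entries of the vectors $\phi^{0,j,\gamma}$ and the weights $a_\alpha^{l,j,\gamma}$ with $l\ge1$.

We denote by $\mathcal N_g(r)$ the set of tensors of the form (1). For $g(a,b)=ab$ we write $\mathcal N_\times(r)$ and call the network a *circuit*. For $g(a,b)=\max\{a,b,0\}$ we write $\mathcal N_{\max}(r)$ and call it a *rectifier network*.

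It helps to read eq. 1 on a binary tree whose leaves are the patches. At a leaf, every function of the patch is *available*. An internal node has $r$ *units* $g(u,u')$, where $u$ and $u'$ are available at its two children. The functions available at that node are the linear combinations of its units. The output is a function available at the root.

If $g(a_0,b_0)\ne0$ for some $a_0,b_0$, then one unit per node makes constants available everywhere. At the cost of this extra channel, a unit may apply any *atom*
$$g(\lambda a+\beta,\ \lambda'b+\beta'),\qquad\lambda,\beta,\lambda',\beta'\in\mathbb R,$$
to functions available at the children.

In lower bounds we also allow circuits with *arbitrary pooling geometry*. Such a circuit is built on any rooted tree whose leaves are the patches, and a unit multiplies one available function from each child. The *mean squared error* between two tensors is always taken over the subgrid $\{1,2\}^N$.

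## 5 Capacity Analysis

Our main result is the following classification.

**Theorem 1.** *Let $g$ be an operator of degree $D$. The deep ConvNet is universal if and only if $g$ is not additive. If $g$ is not additive, the following hold.*

1. *For every $\mathcal A\in\mathcal N_\times(r)$ and $0<\epsilon\le1/2$, there is $\mathcal B\in\mathcal N_g(r')$ with $\|\mathcal A-\mathcal B\|_\infty\le\epsilon\|\mathcal A\|_\infty$ and*
$$r'\le C_g\big(N\cdot r\cdot\log M\cdot\log(1/\epsilon)\big)^{C}.$$
*Here $C$ is an absolute constant and $C_g$ depends only on $g$.*
2. *If $D=1$, then $\mathcal N_g(r)\subseteq\mathcal N_\times(r+1)$ and $\mathcal N_\times(r)\subseteq\mathcal N_g(r+1)$.*
3. *If $D\ge2$ and $N$ is large, then $\mathcal N_g(5N)$ contains a $\pm1$-valued tensor for which circuits of arbitrary pooling geometry need width $2^{\Omega(N^\kappa)}$, whether to reach mean squared error $1/2$ or to match all signs.*
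4. *Every tensor in $\mathcal N_g(r)$ is realized by a circuit of width at most $\max\{M,r+1\}^{2N^\kappa}$.*

For $M$ and $r\ge5N$ polynomial in $N$, parts 3 and 4 show that the worst-case cost of conversion to a circuit is $\exp(N^{\kappa+o(1)})$.

Sec. 5.1 and 5.2 collect the tools. Sec. 5.3 treats universality, sec. 5.4 proves parts 1 and 2, and sec. 5.5 proves parts 3 and 4. Sec. 5.6 turns to larger pooling windows.

### 5.1 Preliminaries

We use three published results.

- **Expanders** [2]. There is $c_0>0$ such that, for every large even $n$, some 3-regular graph on $n$ vertices has at least $c_0n$ edges leaving every vertex set of size between $n/3$ and $2n/3$.
- **Sign rank** [7]. A real matrix whose entries have the signs of an $m\times m$ Hadamard matrix has rank at least $\sqrt m$.
- **Threshold circuits** [3, 9]. Iterated addition, multiplication, comparison, and division with remainder of binary integers have threshold circuits of constant depth and polynomial size. This is needed only in sec. 5.6.

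We also need a two-variable form of the argument in [12].

**Lemma 1.** *For every finite $X\subset\mathbb R^2$ there are at most $|X|$ atoms whose span, as functions on $X$, contains $a^ib^j$ for all $(i,j)\in I(g)$. If $g$ is full, these atoms span all functions on $X$.*

*Proof.* Let $V\subseteq\mathbb R^X$ be the span of all atoms. It is closed, and it has a basis of at most $|X|$ atoms.

Fix $(i,j)\in I(g)$. Choose a smooth compactly supported $\rho$ and a point $(\beta,\beta')$ such that $G=g*\rho$ satisfies $\partial_a^i\partial_b^jG(\beta,\beta')\neq0$. The function $G(\lambda a+\beta,\lambda'b+\beta')$ is a limit of Riemann sums of atoms, so it lies in $V$ for all $\lambda,\lambda'$. Hence so do its derivatives in $\lambda$ and $\lambda'$. The derivative of order $(i,j)$ at $\lambda=\lambda'=0$ is a non-zero multiple of $a^ib^j$.

The last assertion follows by polynomial interpolation. ∎

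### 5.2 Matricization

For a set $S$ of patches, let $[\mathcal A]_S$ be the matrix holding the entries of $\mathcal A$, with rows indexed by the patches in $S$ and columns by the others. For a node $v$, we write $[\mathcal A]_v$ when $S$ is the set of patches below $v$. The next lemma is standard (see [8]), and we include its proof.

**Lemma 2.**

1. *Suppose $\mathcal A$ is realized by a circuit of width $R$ with arbitrary pooling geometry, and $S$ consists of the patches below some of the children of one node. Then $\operatorname{rank}[\mathcal A]_S\le R$.*
2. *Suppose $\|\mathcal A\|_2=1$ and $\operatorname{rank}[\mathcal A]_v\le R$ at every node of the binary tree. Then $\mathcal A$ is realized by a circuit of width $R^2$ with all parameters in $[-1,1]$.*

*Proof.* For part 1, the output is a linear combination of the $R$ units of the node, with coefficients that depend only on patches outside the node. Each unit is a function of the patches in $S$ times a function of the others.

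For part 2, let $U_v$ be the span of the functions obtained from $\mathcal A$ by fixing all patches outside $v$. Then $\dim U_v\le R$. If $v$ has children $v'$ and $v''$, every element of $U_v$, viewed as a matrix, has its columns in $U_{v'}$ and its rows in $U_{v''}$. Thus $U_v\subseteq U_{v'}\otimes U_{v''}$.

Choose an orthonormal basis of each $U_v$, taking $\mathcal A$ at the root. Let the units at $v$ be the products of basis functions of its children. These products are orthonormal, so the basis functions of $U_v$ are combinations of them with coefficients in $[-1,1]$. The basis vectors at the leaves also have entries in $[-1,1]$. ∎

### 5.3 Universality

In [6], universality is decided for three operators. For the deep network, one condition decides it for all of them.

**Claim 1.** *Every tensor lies in $\mathcal N_g(r)$ for some $r$ if and only if $g$ is not additive.*

*Proof.* If $g$ is additive, the output is a function of the first half of the patches plus a function of the second half. Such tensors form a proper subspace.

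Otherwise $(1,1)\in I(g)$, and by lemma 1 the product on $\{0,1\}^2$ is a combination of four atoms. By induction up the tree, we can make available at each node the indicator of every assignment to the patches below it. At the root these indicators span all tensors. ∎

### 5.4 Simulating Arithmetic Circuits

We begin with full operators. Lemma 1 lets one layer evaluate any function of two quantities, at a cost equal to the number of values the pair can take. The numbers inside a circuit take exponentially many values, so they must be split into digits. There are no spare layers in which to propagate carries. We therefore allow digits of polynomial size, and split their products into bits in the same layer that forms them.

**Claim 2.** *Let $g$ be full, for example $g(a,b)=\max\{a,b,0\}$. Consider a circuit of width $r$ whose parameters are integers of absolute value at most $2^w$. Its grid tensor lies in $\mathcal N_g(r')$ with*
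$$r'=O\big(r^3N^6(w+\log Nr)^6\big).$$

*Proof.* Choose an integer $K=O(w+\log Nr)$ such that
$$2^K>2^wQ^2,\qquad\text{where }B=2NK\text{ and }Q=rB^2.$$
Put $B_l=(2^{l+1}-1)K$. Then $B_l\le B$ and $B_{l+1}=2B_l+K$. For an integer $z$, let $\operatorname{bit}_s(z)\in\{0,\pm1\}$ be the $s$-th binary digit of $|z|$, multiplied by the sign of $z$.

We show by induction that each function $\phi$ at level $l$ of the circuit can be written as
$$\phi=\sum_{s<B_l}2^sd_s,\tag{2}$$
where the *digits* $d_s$ take integer values in $[-Q,Q]$ and are available at the same node of the new network. At a leaf we take $d_s=\operatorname{bit}_s(\phi)$.

Consider a node at level $l+1$. Let $d^\alpha_t$ and $e^\alpha_{t'}$ be the digits of the two functions multiplied in channel $\alpha$. By eq. 1,
$$\phi^\gamma=\sum_{\alpha\le r}\ \sum_{t,t'<B_l}z^{\gamma}_{\alpha,t,t'},\qquad
z^\gamma_{\alpha,t,t'}=a^\gamma_\alpha\,2^{t+t'}d^\alpha_te^\alpha_{t'}.$$
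Each summand is an integer of absolute value at most $2^wQ^22^{2B_l}<2^{B_{l+1}}$. Define the new digits by
$$\tilde d^\gamma_s=\sum_{\alpha,t,t'}\operatorname{bit}_s\big(z^\gamma_{\alpha,t,t'}\big),\qquad s<B_{l+1}.$$
They satisfy eq. 2, and $|\tilde d_s^\gamma|\le rB^2=Q$.

For fixed $(\alpha,t,t')$, each $\operatorname{bit}_s(z^\gamma_{\alpha,t,t'})$ is a function of the pair $(d_t^\alpha,e_{t'}^\alpha)$. This pair takes at most $(2Q+1)^2$ values. By lemma 1, a single set of $(2Q+1)^2$ units spans these functions for all $s$ and $\gamma$. The new digits are therefore available at width $rB^2(2Q+1)^2+1=O(r^3B^6)$.

At the root, the output layer forms the sum in eq. 2. ∎

Rounding extends this to real parameters. Operators that are not full cannot evaluate arbitrary functions of two digits, but the vanishing derivative that prevents this gives another way to multiply.

**Claim 3.** *Parts 1 and 2 of theorem 1 hold.*

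*Proof.* For part 1, suppose first that $g$ is full. By scaling we may assume $\|\mathcal A\|_2=1$, so that $\|\mathcal A\|_\infty\ge M^{-N/2}$. The two parts of lemma 2 give a circuit for $\mathcal A$ of width $r^2$ with parameters in $[-1,1]$.

Expanding eq. 1 writes each entry of $\mathcal A$ as a sum of at most $r^{2N}$ products of $2N-1$ parameters. Round every parameter toward zero to a multiple of $2^{-w}$. This changes each entry by at most $2Nr^{2N}2^{-w}$, which is at most $\epsilon M^{-N/2}$ for some
$$w=O\big(N\log rM+\log(1/\epsilon)\big).$$
Multiplying all parameters by $2^w$ makes them integers, and multiplies the tensor by $2^{w(2N-1)}$. Apply claim 2 and undo this factor in the output layer.

Now suppose that $g$ is not full. Replace each product in the circuit by the combination of $c_g$ atoms given by lemma 3 below. These combinations converge locally uniformly to the product. By induction on the level, every function in eq. 1 therefore converges on the grid. Thus $\mathcal A$ lies in the closure of $\mathcal N_g(c_gr+1)$.

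For part 2, a non-additive operator of degree 1 has the form $c(a+\beta)(b+\beta)+c'$ with $c\ne0$. Once constants are available, a unit of either kind can replace a unit of the other. ∎

**Lemma 3.** *If $g$ is neither additive nor full, there is a constant $c_g$ such that $ab$ is a locally uniform limit of linear combinations of $c_g$ atoms.*

*Proof.* The profile contains $(1,1)$, is closed downward, and is not all of $\mathbb Z_{\ge0}^2$. So some $(i,j)\in I(g)$ with $i,j\ge1$ leaves the profile when one of its coordinates is increased by one. By symmetry we may assume $(i+1,j)\notin I(g)$.

Let $h$ be the finite difference of $g$ with step $t$, of order $i-1$ in $a$ and $j-1$ in $b$. It is a combination of $ij$ translates of $g$, and $\partial_a^2\partial_bh=0$. As $t\to0$, the distribution $t^{-(i+j-2)}\partial_a\partial_bh$ tends to $\partial_a^i\partial_b^jg\ne0$. Fix $t$ for which $\partial_a\partial_bh\ne0$, and put
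$$\mu(a,b)=h(a,b)-h(a,0)-h(0,b)+h(0,0).$$
This function is not identically zero. For fixed $b$ it is continuous in $a$, has vanishing second differences, and vanishes at $a=0$. Hence $\mu(a,b)=a\,\psi(b)$, where $\psi(b)=\mu(1,b)$.

Since $\psi(0)=0$, the function $\psi$ is not constant. It is locally Lipschitz, so it has a non-zero derivative at some point $b_0$. Therefore
$$\frac{\mu(a,b_0+\delta b)-\mu(a,b_0)}{\delta\,\psi'(b_0)}\longrightarrow ab\qquad(\delta\to0)$$
locally uniformly. The left side is a combination of at most $8ij$ atoms. ∎

This is the only use of the Lipschitz assumption. Everywhere else, continuity suffices.

#### 5.4.1 The Role of Precision

For rectifier networks, the dependence on $\epsilon$ in theorem 1 cannot be removed. This is already so for circuits with one channel.

**Claim 4.** *If $NMr^L<M^N$, then for almost all $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^M$, the tensor $\mathbf v_1\otimes\cdots\otimes\mathbf v_N$ lies outside the closure of $\mathcal N_{\max}(r)$.*

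*Proof.* A *path* is a choice of a leaf, a template, and one channel in each of the $L$ layers above that leaf. Its value is the product of the parameters along it. On any input, each rectifier unit equals one of its arguments or zero. Each entry of the grid tensor is therefore a sum of some of the $NMr^L$ path values.

It follows that $\mathcal N_{\max}(r)$ lies in the union of the column spaces of all $0/1$ matrices of size $M^N\times NMr^L$. This is a finite union of proper subspaces, so it is closed. A non-zero linear functional evaluated at $\mathbf v_1\otimes\cdots\otimes\mathbf v_N$ is a non-zero polynomial in the vectors, and it vanishes only on a set of measure zero. ∎

Claims 3 and 4 together show that "almost every function cannot be approximated arbitrarily well" is compatible with "every function can be approximated efficiently to exponential precision".

At low precision, no operator improves on the rectifier by more than a polynomial factor.

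**Claim 5.** *Let $q:\mathbb R\to\mathbb R$ be non-decreasing with at most $Q$ values, and let $g$ be arbitrary. A network of width $r$ with units $g(q(a),q(b))$ has its grid tensor in $\mathcal N_{\max}(2rQ^2+1)$.*

*Proof.* We proceed up the tree. The arguments $u,u'$ of a unit take finitely many values, so $g(q(u),q(u'))$ is a combination of at most $Q^2$ indicators $\mathbb 1[u\le t,\ u'\le t']$. For large $\lambda$, such an indicator equals
$$1-\max\{\lambda(u-t),\lambda(u'-t'),0\}+\max\{\lambda(u-t)-1,\lambda(u'-t')-1,0\}.\qquad∎$$

### 5.5 Efficiency over Arithmetic Circuits

We turn to the reverse simulation. A node at distance $j$ from the root sees $N/2^j$ patches, and the layers above it can raise its features to degree $D^j$. The exponent $\kappa$ comes from balancing these two quantities.

**Claim 6.** *Part 4 of theorem 1 holds.*

*Proof.* Let $\mathcal A\in\mathcal N_g(r)$. By lemma 2, it suffices to show that $\operatorname{rank}[\mathcal A]_v\le\max\{M,r+1\}^{N^\kappa}$ at every node. For $D=\infty$ this is trivial.

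Let $D<\infty$, and let $v$ be at distance $j\ge1$ from the root. The output is a polynomial of degree at most $D^j$ in the $r$ functions that $v$ passes to its parent. Its coefficients depend only on patches outside $v$. Counting monomials and counting rows gives
$$\operatorname{rank}[\mathcal A]_v\le\min\big\{(r+1)^{D^j},\ M^{N/2^j}\big\}.$$
Since $D^{1-\kappa}=2^\kappa$,
$$\min\{D^j,N/2^j\}\le D^{j(1-\kappa)}(N/2^j)^\kappa=N^\kappa.\qquad∎$$

The matching lower bound holds even if the circuit is free to choose its depth, its window sizes and the arrangement of its patches.

**Claim 7.** *There is an absolute constant $c>0$ with the following property. Let $g$ be non-additive with $D\ge2$, and let $N$ be large. Then $\mathcal N_g(5N)$ contains a $\pm1$-valued tensor $\mathcal A$ against which every circuit of width $R$, with arbitrary pooling geometry, has mean squared error at least $1-R\,2^{-cN^\kappa}$. If the circuit matches all signs of $\mathcal A$, then $R\ge2^{cN^\kappa/2}$.*

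*Proof.* We use the lower layers to gather $n$ bits at one node, and the upper layers to evaluate a quadratic form in them.

Put $\ell=\lfloor\kappa(L-3)\rfloor$ and $n=2^\ell\ge N^\kappa/16$. Let $E$ be the edge set of an expander on $[n]$ as in sec. 5.1. Let $x_i\in\{0,1\}$ be the parity of the template index at patch $i$, and define
$$\mathcal A=\prod_{\{i,j\}\in E}(-1)^{x_ix_j}.$$

We realize $\mathcal A$ in three stages, each using lemma 1.

1. The first $\ell$ layers copy $x_1,\dots,x_n$ to their common ancestor, at two units per bit.
2. The next layer computes each $(-1)^{x_ix_j}$. This is a quadratic polynomial in $x_i+x_j\in\{0,1,2\}$, and costs three units.
3. Each further layer multiplies the current signs in groups of at most $D$. A product of $s\le D$ signs is a function of their sum, which takes $s+1$ values. It is thus a polynomial of degree at most $s$ in that sum, and costs $s+1$ units.

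Since $|E|=3n/2$, the width is at most $5n$. The third stage needs at most $\ell/\log D+2$ layers, so the total is at most $\ell/\kappa+3\le L$. Any remaining layers copy the result.

Now consider a circuit on an arbitrary tree, and call the first $n$ patches *special*. Take the lowest node with more than $2n/3$ special patches below it. Some set of its children has between $n/3$ and $2n/3$ special patches in total: either one child has at least $n/3$, or we add children one at a time. Let $S$ be the set of patches below these children. By lemma 2, the circuit's matricization with respect to $S$ has rank at most $R$.

Let $H$ be the adjacency matrix between the special patches in $S$ and those outside $S$, and let $\rho$ be its rank over $\mathbb F_2$. It has at least $c_0n$ non-zero entries, with at most three in each row or column. Hence it has at least $c_0n/3$ non-zero columns. Rows that form a basis of its row space must meet all of these columns, so $\rho\ge c_0n/9$.

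On the subgrid $\{1,2\}^N$, the edges within each side only change the signs of rows and columns of $[\mathcal A]_S$. After removing these signs, its entries are $(-1)^{x^\top Hx'}$, where $x$ and $x'$ are the special bits on the two sides. Invertible linear changes of $x$ and $x'$ turn this into the Kronecker product of a Hadamard matrix of order $2^\rho$ with an all-ones matrix.

That product has exactly $2^\rho$ non-zero singular values, all equal. A matrix of rank $R$ therefore has mean squared error at least $1-R2^{-\rho}$. If it matches all signs, the sign rank bound gives $R\ge2^{\rho/2}$. Take $c=c_0/144$. ∎

This completes the proof of theorem 1.

The same two claims separate operators of different degrees. Let $g$ and $g'$ be non-additive, with degrees $D>D'$ and exponents $\kappa>\kappa'$. On $\{1,2\}^N$, claim 6 converts a $g'$-network of width $r$ into a circuit of width at most $(r+1)^{2N^{\kappa'}}$. Reaching mean squared error $1/2$ against the tensor of claim 7 thus requires
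$$\log(r+1)=\Omega\big(N^{\kappa-\kappa'}\big).$$

### 5.6 Larger Pooling Windows

We now compare max and product pooling over windows of size $k\ge2$, with $N=k^L$. The tree is $k$-ary, and a unit is $\max\{u_1,\dots,u_k,0\}$ or $u_1\cdots u_k$. The case $k=N$ is the shallow ConvNet of [6].

An *additional layer* is a $1\times1$ convolution with ReLU activation and no pooling. In the tree it appears as a node with one child and units $\max\{u,0\}$.

**Claim 8.** *There is an absolute constant $C$ with the following property. Every circuit with window $k$, width $r$, and integer parameters of absolute value at most $2^w$ ($w\ge1$) is realized exactly by a rectifier network with the same pooling, at most $C$ additional layers placed just before the last pooling, and width at most $2^{Ck}(Nrw)^C$.*

*Proof.* Below the root we compute modulo small primes, one layer behind the circuit. The additional layers make up this delay. The last pooling then forms the final products through lemma 4 of app. A.

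We will use the fact that any function of an integer $s\in[0,m]$ is a linear combination of the $m+1$ functions $\max\{s-t,0\}$, $t=-1,\dots,m-1$. If $s$ is available at a node, these functions can serve as units of its parent, with the other children supplying zero.

All values in the circuit have absolute value at most $2^B$, where $B=2N(w+\lceil\log r\rceil)$. Take the $B+2$ smallest primes above $k$. The largest of them, $p_{\max}$, is polynomial in $B$. Put $Q=r2^kp_{\max}$.

We maintain the following invariant at each internal node $v$ other than the root. For every function that the circuit passes to $v$ from a child, and for every chosen prime $p$, an integer function with values in $[0,Q]$ that is congruent to it modulo $p$ is available at $v$. At the first level we obtain this by copying residues from the leaves.

Suppose the invariant holds at $v$. For a prime $p$, let $s^\alpha_1,\dots,s^\alpha_k$ represent the factors in channel $\alpha$. The polarization identity states that
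$$k!\,s_1\cdots s_k=\sum_{J\subseteq[k]}(-1)^{k-|J|}\Big(\sum_{i\in J}s_i\Big)^k.$$
Since $k!$ is invertible modulo $p$, the circuit's function $\phi^\gamma$ at $v$ is congruent to
$$\sum_{\alpha\le r}\sum_{J\subseteq[k]}
\Big[(k!)^{-1}a^\gamma_\alpha(-1)^{k-|J|}\Big(\sum_{i\in J}s^\alpha_i\Big)^k\bmod p\Big].\tag{3}$$
Each bracket is a function of a single integer in $[0,kQ]$ that is available at $v$. The whole sum lies in $[0,Q]$. It is therefore available at the parent of $v$, and the invariant continues. A node needs at most $k(B+2)r2^k(kQ+1)+1$ units.

At a child of the root, we evaluate eq. 3 in the first additional layer instead. A second layer extracts the bits of its residue modulo $p$. Chinese remaindering then recovers the sign and bits of each $\phi^\gamma$ by a threshold circuit of constant depth and polynomial size (sec. 5.1). Each threshold gate costs two ReLU units, because $\mathbb 1[s\ge1]=\max\{s,0\}-\max\{s-1,0\}$ for integer $s$.

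By lemma 4, each of the $r$ products at the root is a linear combination of $2^{O(k)}B^{O(1)}$ terms $\chi_1\cdots\chi_k$. Each $\chi_i$ is a $0/1$ function of the $i$-th factor, computable in a constant number of further layers within the stated width. Finally,
$$\chi_1\cdots\chi_k=1-\max\{1-\chi_1,\dots,1-\chi_k,0\},$$
so each term costs one unit at the root. When $L=1$ only this last step is needed, since all functions are available at the leaves. ∎

The exponential dependence on $k$ is necessary.

**Claim 9.** *Some circuit with window $k$ and width 1 has a $\pm1$-valued grid tensor with the following property. Every rectifier network with the same pooling, any number of additional layers before the last pooling, and $R$ units at the root has mean squared error at least $1-3kR(2/3)^k$ against it.*

*Proof.* Select one patch below each child of the root, and encode its first two templates by $x_i=\pm1$. A circuit of width 1 computes $\pi=x_1\cdots x_k$. It suffices to prove the bound for each fixing of the other patches.

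After such a fixing, a unit at the root has the form
$$\max\{u_1(x_1),\dots,u_k(x_k),0\}=\int_0^\infty\Big(1-\prod_{i}\mathbb 1[u_i(x_i)\le t]\Big)dt.\tag{4}$$
The integrand changes at no more than $2k$ values of $t$, and vanishes beyond the last of them. The output $h$ is thus a linear combination of at most $2kR+1\le3kR$ indicators of subcubes of $\{\pm1\}^k$.

Independently leave each variable free, set it to $1$, or set it to $-1$, each with probability $1/3$. The indicator of a subcube can have non-zero inner product with $\pi$ on the resulting face only if two conditions hold. Every variable that the subcube leaves unconstrained must be set, and no variable that it constrains may be set to the wrong value. This has probability $(2/3)^k$.

With probability at least $1-3kR(2/3)^k$, the function $h$ is therefore orthogonal to $\pi$ on the face. In that case its mean squared error there is at least 1. A uniform point of the random face is uniform on the cube, and the bound follows. ∎

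It remains to consider the reverse simulation at window size $k$.

For $L=1$, eq. 4 with $M$ templates converts a rectifier network of width $R$ into a circuit of width at most $MNR+1$.

For $L\ge2$, encode the patches below a node as a non-negative integer in base $M$. This takes $k$ rectifier units per node. If $u$ and $u'$ are the integers at two children of the root, then
$$\mathbb 1[u=u']=\max\{u+1,u',0\}-2\max\{u,u',0\}+\max\{u-1,u',0\}.$$
The matricization of this tensor at either child has rank $M^{N/k}$. By lemma 2, a circuit with the same pooling needs at least $M^{N/k}\ge M^{\sqrt N}$ channels.

Together with claims 8 and 9, this gives the comparison below. It concerns networks with the same pooling, polynomial $M$ and parameters of polynomial bit length, and it allows the additional layers of claim 8.

| Window size | Max simulates product at polynomial cost | Product simulates max at polynomial cost |
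|---|---|---|
| $k=O(\log N)$ | yes | no |
| $k/\log N\to\infty$ and $k<N$ | no | no |
| $k=N$ | no | yes |

## 6 Discussion

We have classified all symmetric, locally Lipschitz activation-pooling operators by how their deep networks compare with convolutional arithmetic circuits. Every universal operator simulates multiplication at polynomial cost, in the same architecture. Every universal operator that is not an affine form of multiplication is more expressive, by a margin determined by its degree.

Complete depth efficiency is therefore not a way to rank deep architectures. It describes how a model's parameter space is divided between functions that shallow networks can and cannot realize efficiently. A model can lack this property and still contain, to exponential precision, every function of a model that has it.

The results have limits. The simulations concern grid tensors, so, like the universality results of [6], they extend to score functions when the templates are covering in the sense of that paper. The lower bounds need no such assumption. The simulating networks have unshared and possibly large weights, and nothing here concerns training. We have not optimized the polynomial in claim 2. We also do not know whether the additional layers in claim 8 can be removed when $k$ grows with $N$.

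## A Products as Combinations of Boxes

A *box* is a function $\chi_1(z_1)\cdots\chi_k(z_k)$ in which each $\chi_i$ takes values in $\{0,1\}$. Expanding $k$ integers of $B$ bits in binary writes their product with about $B^k$ boxes. Claim 8 needs a bound in which the base of the exponential does not depend on $B$.

**Lemma 4.** *Let $k,B\ge2$. On integers $|z_i|\le2^B$, the product $z_1\cdots z_k$ is a real linear combination of $2^{O(k)}B^{O(1)}$ boxes. Each $\chi_i$ is computable from the sign and bits of $z_i$ by a ReLU network of constant depth and size $2^{O(k)}B^{O(1)}$.*

*Proof.* A *reduction* writes $z_1\cdots z_k$ as a fixed linear combination of products $z'_1\cdots z'_k$, where each $z_i'$ is an integer that depends only on $z_i$. Reductions compose, and a box in the $z_i'$ is a box in the $z_i$. We first reduce to factors of $O(k+\log B)$ bits, and then to factors of constant size.

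*From long factors to short ones.* Let $s^d\ge B+1$. Indexing bit positions by their $d$ digits in base $s$ gives
$$z=f_z\big(2,2^s,\dots,2^{s^{d-1}}\big),$$
where the polynomial $f_z$ has the signed bits of $z$ as coefficients and has degree less than $s$ in each variable. The product $\prod_if_{z_i}$ has degree less than $ks$ in each variable. By interpolation, its value at the point above is a fixed combination of its values on $\{0,\dots,ks-1\}^d$. This is a reduction with $(ks)^d$ terms, whose factors have absolute value at most $(ks)^{sd}$.

Apply it first with $s=k$ and the least admissible $d$. This gives at most $k^2(B+1)^2$ terms, with factors of $B'=O(k\log kB)$ bits. Apply it again with $s=2$ and $d=\lceil\log(B'+1)\rceil$. In this second step, the logarithm of the number of terms and the bit length of the factors are both
$$O\big(\log k\cdot(\log k+\log\log B)\big)=O(k+\log B).$$

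Each of the two steps forms fixed integer combinations of signed bits. By sec. 5.1, the resulting factors are computable in constant depth within the stated size. Any function of such a factor takes one more layer of $2^{O(k)}B^{O(1)}$ ReLU units. From here on we need only count boxes.

*From short factors to boxes.* Let $\tau(n)$ be the logarithm of the least number of boxes needed for $k$ factors with $|z_i|\le2^n$. We show that $\tau(n)=O(k+n)$.

For $n<8$, expanding each factor as $z=\sum_{v\ne0}v\,\mathbb 1[z=v]$ gives $\tau(n)\le8k$.

For $n\ge8$, put $W=2^{\lceil n/2\rceil}$ and $m=2^{\lfloor n/4\rfloor}-1$. Write $z_i=y_i+Wy_i'$ with $|y_i|,|y_i'|\le W$, and divide the factors into $\lceil k/m\rceil$ groups of size at most $m$.

Within a group, $\prod_i(y_i+ty_i')$ has degree at most $m$ in $t$. Its value at $t=W$ is thus a fixed combination of its values at $t=0,\dots,m$. Multiplying over the groups gives a reduction with $(m+1)^{\lceil k/m\rceil}$ terms. Its factors have absolute value at most $(m+1)W=2^{n'}$, where
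$$n'=\lfloor n/4\rfloor+\lceil n/2\rceil\le13n/16.$$
Consequently,
$$\tau(n)\le\tau(n')+\frac n4+k\cdot\frac{n}{4\,(2^{\lfloor n/4\rfloor}-1)}.$$

Iterate until the argument drops below 8. The successive arguments are distinct integers and decrease geometrically, so
$$\tau(n)\le8k+\frac{4n}3+k\sum_{j\ge8}\frac{j}{4\,(2^{\lfloor j/4\rfloor}-1)}=O(k+n).$$
Taking $n=O(k+\log B)$ and multiplying by the numbers of terms in the first two reductions completes the proof. ∎
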